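# Exact Information Thresholds for Conditional Distribution Learning with Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine how fast information must accumulate for maximum partial likelihood (PL) estimation to be equivalent to accumulated relative entropy (ARE) minimization when the observations are arbitrarily dependent. For a Lipschitz network with $d$ weights and probabilities bounded away from zero, the square root of the ARE of the maximum PL estimate exceeds its minimum by at most $\sqrt{(2d+o(1))\ln n}$ almost surely. The true distribution need not belong to the model. Equivalence follows once the information against distant weights exceeds $(2d+\epsilon)\ln n$, whereas Adalı, Liu, and Sönmez assumed linear growth and a variance condition. The constant $2d$ is exact for the sigmoidal multilayer perceptron with at least three inputs, for any number of hidden units and almost every interior weight vector. For correctly specified models, we then show that maximum PL needs twice as much information as is necessary. Penalizing PL by the divergence from sequential Bayes forecasts lowers the constant to $d$, and no estimator achieves a smaller constant over this class of networks.**

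## I. Introduction

NEURAL networks used in real-time signal processing are trained on dependent data, and their inputs often depend on the symbols they were earlier asked to predict. Partial likelihood (PL) [2], [3] gives a training criterion that needs no model of this dependence. Adalı, Liu, and Sönmez [1] connected it to information theory. Their Theorem 1 asserts that a maximizer of PL approaches a minimizer of the accumulated relative entropy (ARE) under three conditions: the network can represent the true distribution, the ARE of each incorrect weight vector grows linearly, and a variance term is asymptotically stable.

Slower growth is known to suffice. In linear regression with adaptive inputs, Lai and Wei [4] showed that the smallest eigenvalue of the design matrix need only dominate the logarithm of the largest, and that least squares can fail when the two are comparable. Their condition was extended to generalized linear models in [5], and lower bounds for the linear case appear in [6] and [7]. For nonlinear regression, Wu [8] showed that divergence of the information is necessary. Sufficient conditions for stochastic inputs are given in [9]–[11]. Jacob [12] states a least squares result that asks for divergence with no rate. Our examples show that, in the present setting, divergence alone is not enough for any estimator.

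The closest general results bound the accumulated Hellinger or squared error by the entropy of the model [13]–[15]. With $d$ parameters they give $O(d\ln n)$. For Gaussian regression, for example, the bound of [14] at mesh about $1/n$ amounts to an ARE of $4d\ln n$. To our knowledge, the exact threshold for nonlinear models has not been found, and it has not been known whether maximizing the likelihood is optimal at this scale.

In this paper, we settle both questions. The threshold for maximum PL is $2d\ln n$, and the upper bound holds whatever the true distribution is. The threshold is attained by the multilayer perceptron (MLP) of [1], although $(d/2)\ln n$ suffices for the single-layer perceptron. The best threshold over all estimators is $d\ln n$, and a penalized form of PL attains it.

Several of our tools have earlier sources. The $(d/2)\ln n$ redundancy of Bayes mixtures is classical [16]. Sequential forecasts are used to locate a parameter in the online-to-confidence-set conversion of [17]. The inputs in our lower bounds adapt the feedback codes of Schalkwijk and Kailath [18] and of Horstein [19], [20], and the first of these constructions is related to the counterexample in [4]. The independence property of sigmoidal units that we need is a variant of those in [21] and [22].

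Section II gives the formulation and the two upper bounds. Section III treats binary models, gives the matching lower bounds, and returns to channel equalization. Section IV concludes, and the appendices contain the proofs.

## II. Distribution Learning under Arbitrary Dependence

### A. Problem Formulation

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$ fields. The symbol $x_t$ lies in a finite alphabet $\mathcal S$ and is $\mathcal F_{t+1}$-measurable. The covariate vector $y_t$ is $\mathcal F_t$-measurable. The true conditional probability mass function (pmf) is
$$p_t(a)=P(x_t=a\mid\mathcal F_t),$$
and it is unrestricted. For each $\theta$ in a compact set $\Theta\subset\mathbb R^d$, the network supplies an $\mathcal F_t$-measurable pmf $p_{\theta,t}$, which may depend on the entire history. We assume the following throughout.

**(A1)** There is a constant $B>0$ such that $p_{\theta,t}(a)\ge e^{-B}$ for all $\theta,t,a$.

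**(A2)** There are $\mathcal F_t$-measurable $K_t\ge1$, with $\ln K_t/\ln t\to0$ almost surely, such that
$$|\ln p_{\theta,t}(a)-\ln p_{\theta',t}(a)|\le K_t|\theta-\theta'|\quad\text{for all }\theta,\theta',a.$$

These conditions ask more of the network than the continuity assumed in [1]. We verify them for perceptrons in Section III. The problem is called *realizable* if $p_t=p_{\theta_0,t}$ for some $\theta_0\in\Theta$ and all $t$.

With $D$ denoting relative entropy, the log PL and the ARE are
$$\overline{\mathcal L}_n(\theta)=\sum_{t=1}^n\ln p_{\theta,t}(x_t),\qquad \mathcal I_n(\theta)=\sum_{t=1}^nD(p_t\|p_{\theta,t}).$$
A *maximum PL sequence* is any sequence $\hat\theta_n\in\Theta$ with
$$\overline{\mathcal L}_n(\hat\theta_n)\ge\max_\Theta\overline{\mathcal L}_n-o(\ln n).$$
This includes exact maximizers and maximizers under a fixed weight decay penalty.

Let $\mathcal I_n^*$ be the minimum of $\mathcal I_n$ and $\Theta_n^*$ its set of minimizers. We measure excess ARE by
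$$\mathcal E_n(\theta)=\Big(\sqrt{\mathcal I_n(\theta)}-\sqrt{\mathcal I_n^*}\Big)^2,$$
which equals $\mathcal I_n(\theta)$ in the realizable case. The *information rate* of a sample path is
$$\kappa=\inf_{\rho>0}\ \liminf_{n\to\infty}\ \frac{\inf\{\mathcal E_n(\theta):\theta\in\Theta,\ \operatorname{dist}(\theta,\Theta_n^*)\ge\rho\}}{\ln n},\tag{1}$$
where $\inf\emptyset=\infty$. Linear growth of the numerator gives $\kappa=\infty$.

### B. Information-Theoretic Equivalence and Its Threshold

*Theorem 1:* Almost surely, for every $\epsilon>0$, all sufficiently large $n$, and all $\theta,\theta'\in\Theta$,
$$\big|\overline{\mathcal L}_n(\theta)-\overline{\mathcal L}_n(\theta')+\mathcal I_n(\theta)-\mathcal I_n(\theta')\big|\le\sqrt{(2d+\epsilon)\ln n}\,\Big(\sqrt{\mathcal I_n(\theta)}+\sqrt{\mathcal I_n(\theta')}\Big)+\epsilon\ln n.\tag{2}$$
Consequently, almost surely, every maximum PL sequence satisfies
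$$\limsup_{n\to\infty}\frac{\mathcal E_n(\hat\theta_n)}{\ln n}\le2d,\tag{3}$$
and $\operatorname{dist}(\hat\theta_n,\Theta_n^*)\to0$ on the event $\{\kappa>2d\}$.

The proof is in Appendix A. The bound (3) requires no growth condition, variance condition, or realizability.

To compare with [1], suppose that the problem is realizable and that each $\theta\ne\theta_0$ has a $\delta>0$ with $P(\mathcal I_n(\theta)/n>\delta)\to1$. Suppose also that $n^{-1}\sum_{t\le n}K_t$ is bounded in probability. This average is a Lipschitz constant for $\mathcal I_n/n$. A finite cover therefore shows that $\mathcal I_n/n$ is bounded away from zero in probability, uniformly outside any neighborhood of $\theta_0$. By (3), $\hat\theta_n$ and all ARE minimizers then tend to $\theta_0$ in probability.

### C. Penalization by Sequential Forecasts

Choose a prior $\pi$ on $\Theta$ that gives mass at least $\rho^{d+o(1)}$, as $\rho\to0$, to the ball of radius $\rho$ about each point of $\Theta$. The uniform distribution works for a convex body. For a general compact set, one can give weight $1/(j(j+1))$ to the uniform distribution on a smallest $2^{-j}$-net, for $j\ge1$. The one-step Bayes forecast is
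$$\bar p_t(a)=\frac{\int p_{\theta,t}(a)\,e^{\overline{\mathcal L}_{t-1}(\theta)}\pi(d\theta)}{\int e^{\overline{\mathcal L}_{t-1}(\theta)}\pi(d\theta)}.$$
We define the *forecast-penalized* estimate by
$$\tilde\theta_n\in\arg\max_{\theta\in\Theta}\big\{\overline{\mathcal L}_n(\theta)-Q_n(\theta)\big\},\qquad Q_n(\theta)=\sum_{t=1}^nD(p_{\theta,t}\|\bar p_t).\tag{4}$$
Each forecast is made before its symbol is seen, so it cannot have been fitted to that symbol. The penalty charges a weight vector for departing from these forecasts in hindsight.

*Theorem 2:* In the realizable case, almost surely,
$$\limsup_{n\to\infty}\frac{\mathcal I_n(\tilde\theta_n)}{\ln n}\le d,$$
and $\operatorname{dist}(\tilde\theta_n,\Theta_n^*)\to0$ on the event $\{\kappa>d\}$.

The proof is in Appendix B. We show next that the constants in both theorems are the best possible.

## III. Perceptron Probability Models and Sharpness of the Thresholds

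### A. Binary Distribution Learning

Let $\mathcal S=\{0,1\}$ and $p_{\theta,t}(1)=g(\gamma_\theta(y_t))$, where $g(s)=1/(1+e^{-s})$ and $\gamma_\theta$ is the input to the output unit. In the realizable case, the exponential form of the binary pmf gives
$$\overline{\mathcal L}_n(\theta)-\overline{\mathcal L}_n(\theta_0)=\sum_{t=1}^n(x_t-p_t(1))\big(\gamma_\theta(y_t)-\gamma_{\theta_0}(y_t)\big)-\mathcal I_n(\theta).\tag{5}$$

*Theorem 3:* For every $d\ge1$, there are a binary model on $\Theta=[0,1]^d\cup[3,4]^d$ satisfying (A1) and (A2), and a rule that computes bounded covariates from past symbols alone, with the following properties.

1) For almost every true weight vector $\theta_0$, almost surely, $\Theta_n^*=\{\theta_0\}$ for large $n$ and $\kappa=d$.

2) For every sequence of estimators $\theta_n'\in\Theta$, there is a set of $\theta_0$ of positive measure at each of which, with probability at least $1/2$, both $\theta_n'\not\to\theta_0$ and $\limsup_n\mathcal I_n(\theta_n')/\ln n\ge d$.

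The proof is in Appendix C. Thus the condition $\kappa>d$ cannot be relaxed even to $\kappa\ge d$, whichever estimator is used.

### B. Single-Layer Perceptron Model

Let $\gamma_\theta(y)=\theta^Ty$. Conditions (A1) and (A2) hold when the covariates are bounded by a constant. Concavity of the log PL then gives the constant familiar from linear regression [4].

*Proposition 1:* Suppose that the covariates are bounded, the problem is realizable, $\Theta$ is convex, and $\hat\theta_n$ is an exact maximizer. Then $\limsup_n\mathcal I_n(\hat\theta_n)/\ln n\le d/2$ almost surely.

*Proof:* Let $M_n(\theta)$ be the sum in (5), and let $\mathcal I_n'(\theta)=\sum_{t\le n}D(p_{\theta,t}\|p_t)$. The optimality condition $(\hat\theta_n-\theta_0)^T\nabla\overline{\mathcal L}_n(\hat\theta_n)\ge0$ says that $M_n\ge\mathcal I_n+\mathcal I_n'$ at $\hat\theta_n$. Lemma 1 of Appendix A, with $h_t=\ln(p_{\theta,t}/p_t)$ and $\psi=\chi$, gives
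$$M_n\le\sqrt{(2d+\epsilon)\mathcal I_n'\ln n}+\epsilon\ln n\le\mathcal I_n'+(d/2+2\epsilon)\ln n$$
for large $n$. Combine the two inequalities and let $\epsilon\to0$. ∎

### C. Multilayer Perceptron Model

Now consider the sigmoidal MLP of [1],
$$\gamma_\theta(y)=\sum_{i=1}^qv^i\,g(y^Tw^i),\qquad y\in\mathbb R^N,\quad d=q(N+1).\tag{6}$$
Since $\gamma_\theta$ is bounded, (A1) holds. We may take $K_t=C(1+|y_t|)$, so (A2) holds whenever $\ln(1+|y_t|)=o(\ln t)$ almost surely.

Call a weight vector *generic* if the $w^i$ are nonzero and pairwise nonparallel, and no nonempty subfamily of $v^1,\dots,v^q$ sums to zero. Almost every weight vector is generic.

*Theorem 4:* Let $N\ge3$, $q\ge1$, and $0<\epsilon<1$. Let $\Theta$ be any compact set and $\theta_0$ any generic interior point of $\Theta$. There is a process, realized by (6) at $\theta_0$, whose symbols are independent and whose covariate vectors are bounded functions of past symbols, such that almost surely

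1) $\kappa>2d-\epsilon$;

2) every maximum PL sequence satisfies
$$\liminf_{n}\operatorname{dist}(\hat\theta_n,\Theta_n^*)>0\quad\text{and}\quad\liminf_n\frac{\mathcal I_n(\hat\theta_n)}{\ln n}>2d-\epsilon.$$

The proof is in Appendix D. One hidden unit is already enough to raise the constant from at most $d/2$ to exactly $2d$. Since $2d-\epsilon>d$, Theorems 2 and 4 give the following.

*Corollary 1:* For the process of Theorem 4, almost surely, the estimate (4) approaches the set of ARE minimizers, while every maximum PL sequence eventually stays a fixed distance from it.

### D. Application to Adaptive Channel Equalization

Let $x_t$ be the transmitted symbol, and let $y_t$ consist of $N$ received samples, each a bounded signal plus Gaussian noise of bounded variance. Then $|y_t|=O(\sqrt{\ln t})$ almost surely, so the MLP satisfies (A1) and (A2). The true posterior of $x_t$ is generally not of the form (6), and the channel may be nonlinear, time varying, or subject to abrupt changes. Theorem 1 applies nonetheless and gives
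$$\sqrt{\mathcal I_n(\hat\theta_n)}\le\sqrt{\mathcal I_n^*}+\sqrt{(2d+o(1))\ln n}.$$
Because $\mathcal I_n^*\le Bn$, the ARE per symbol of the maximum PL equalizer is almost surely within $O(\sqrt{(\ln n)/n})$ of that of the best fixed weights.

## IV. Conclusions

Under arbitrary dependence, the worst-case information threshold for the equivalence of PL maximization and ARE minimization is $2d\ln n$, and the ordinary sigmoidal MLP attains it. For realizable problems, a penalty built from sequential forecasts lowers the threshold to $d\ln n$, which is optimal over the class (A1), (A2).

The lower bounds use designed feedback and covariate vectors that are not tied to a delay line, so particular channels may behave better. Theorem 3 uses a specially constructed network. We have not determined whether some estimator beats the constant $d$ on the MLP (6) itself, or what maximum PL does when $\kappa=2d$ exactly.

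## Appendix A
## Proof of Theorem 1

Put $\phi(u)=e^{-u}-1+u$ and $\chi(u)=ue^u-e^u+1$. Both are positive for $u\neq0$ and asymptotic to $u^2/2$ at zero. For positive pmfs,
$$D(p\|p')=\sum_ap(a)\,\phi\Big(\ln\frac{p(a)}{p'(a)}\Big)=\sum_ap'(a)\,\chi\Big(\ln\frac{p(a)}{p'(a)}\Big).\tag{7}$$
Call an array $u=(u_t(a))$ *predictable* if each $u_t(a)$ is $\mathcal F_t$-measurable, and write
$$M_n[u]=\sum_{t\le n}\Big(u_t(x_t)-\sum_ap_t(a)u_t(a)\Big),\qquad\|u\|_n^2=\sum_{t\le n}\sum_ap_t(a)u_t(a)^2.$$

*Lemma 1:* Let $h(\theta)=(h_t(\theta,a))$ be predictable, bounded in absolute value by $B$, and $K_t$-Lipschitz in $\theta$. Let $\psi$ be continuous on $[-B,B]$, positive away from zero, and asymptotic to $u^2/2$ at zero. Put
$$\Psi_n(\theta)=\sum_{t\le n}\sum_ap_t(a)\,\psi(h_t(\theta,a)).$$
For every $\epsilon>0$, almost surely, for all large $n$ and all $\theta\in\Theta$,
$$|M_n[h(\theta)]|\le\sqrt{(2d+\epsilon)\Psi_n(\theta)\ln n}+\epsilon\ln n.$$

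The constant depends on $\psi$ only through its behavior at zero. The reason is that the large entries of $h(\theta)$ can be approximated on a very coarse net.

*Proof:* Fix $\delta\in(0,1/4)$, and let $T$ run through the powers of two.

*Step 1: Finite families.* Suppose that, for each large $T$, we have at most $T^\alpha$ predictable arrays bounded by $b=b_T=O(1)$. We claim that almost surely, for all large $T$, all these arrays $u$, and all $n\le T$,
$$|M_n[u]|\le\sqrt{2(1+\delta)(\alpha+\delta)(\|u\|_n^2+\delta)\ln T}+4b(\alpha+\delta)\ln T.\tag{8}$$
The martingale $M_n[u]$ has increments bounded by $2b$ and predictable variation at most $\|u\|_n^2$. Freedman's inequality [23] gives
$$P\big(\exists n:\ |M_n[u]|\ge z,\ \|u\|_n^2\le v\big)\le2\exp\Big(-\frac{z^2}{2(v+2bz)}\Big).$$
For $z=\sqrt{2v\ell}+4b\ell$ the right side is at most $2e^{-\ell}$. Take $\ell=(\alpha+\delta)\ln T$ and $v=\delta(1+\delta)^i$. Only $O(\ln T)$ values of $i$ are needed to cover $[0,b^2T]$. The total failure probability is $O(T^{-\delta}\ln T)$, and the Borel–Cantelli lemma gives (8).

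*Step 2: Decomposition.* For a given $T$, replace $h_t$ by $h_t1\{K_t\le T^\delta\}$. By (A2), almost surely, this changes nothing for $t\le T$ once $T$ is large. We may therefore take the Lipschitz constant to be $T^\delta$.

Let $C_0=\sup_{u\ne0} u^2/\psi(u)<\infty$. Choose a positive $\eta<\min(\delta,B/2)$ such that $u^2\le2(1+\delta)\psi(u)$ for $|u|\le2\eta$. Then choose a positive $\rho<\eta/2$ with $\rho^2\le2\min_{|u|\ge\eta/2}\psi(u)$.

Take nonrandom nets of $\Theta$ with radii $\rho T^{-\delta}$, $T^{-1/2-2\delta}$, and $T^{-2}$. Their sizes can be taken to be $O(T^{d\delta})$, $O(T^{d/2+2d\delta})$, and $O(T^{2d})$. Let $\theta^0,\theta^1,\theta^2$ be the points of these nets nearest to $\theta$. Then $h(\theta)=u^0+u^1+u^2+u^3$, where, entry by entry,
$$u^0=h(\theta^0)1\{|h(\theta^0)|>\eta\},\quad u^1=h(\theta^1)-u^0,\quad u^2=h(\theta^2)-h(\theta^1),\quad u^3=h(\theta)-h(\theta^2).$$

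Every entry has $|h(\theta)-h(\theta^0)|\le\rho$. At an entry with $|h(\theta^0)|>\eta$ we have $|h(\theta)|\ge|u^0|/2\ge\eta/2$, so
$$(u^0)^2\le4C_0\psi(h(\theta)),\qquad(h(\theta)-u^0)^2\le\rho^2\le2\psi(h(\theta)).$$
At any other entry, $u^0=0$ and $|h(\theta)|\le3\eta/2$, so $h(\theta)^2\le2(1+\delta)\psi(h(\theta))$. Also $|h(\theta^1)-h(\theta)|\le T^{-1/2-\delta}$. For large $T$ and $n\le T$ we obtain the following bounds, where each family is indexed by the net points that define it.

| Array | Size of family | Bound on entries | Bound on $\lVert\cdot\rVert_n$ |
|---|---|---|---|
| $u^0$ | $T^{2d\delta}$ | $B$ | $\sqrt{4C_0\Psi_n(\theta)}$ |
| $u^1$ | $T^{d/2+4d\delta}$ | $2\delta$ | $\sqrt{2(1+\delta)\Psi_n(\theta)}+T^{-\delta}$ |
| $u^2$ | $T^{3d}$ | $2T^{-1/2-\delta}$ | $2T^{-\delta}$ |

Finally, $|M_n[u^3]|\le2T^{\delta-1}$. Applying (8) to each row and adding gives
$$|M_n[h(\theta)]|\le\big(\sqrt{2d}+C\sqrt\delta\big)\sqrt{\Psi_n(\theta)\ln T}+C\delta\ln T+C\sqrt{\ln T},$$
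where $C$ depends only on $d$, $B$, and $C_0$. Take $\delta$ small and $T/2<n\le T$. ∎

To prove the theorem, apply Lemma 1 with $\psi=\phi$ and
$$h_t(\theta,a)=\ln\frac{\max\{p_t(a),e^{-B}\}}{p_{\theta,t}(a)}.$$
If $0<p_t(a)<e^{-B}$, then $\ln(p_t(a)/p_{\theta,t}(a))\le h_t(\theta,a)\le0$, and $\phi$ is decreasing on $(-\infty,0]$. A symbol with $p_t(a)=0$ contributes nothing to $\Psi_n$, and it contributes the limiting value $p_{\theta,t}(a)\ge0$ to the first sum in (7). Hence $\Psi_n\le\mathcal I_n$.

Moreover, $M_n[h(\theta)]+\overline{\mathcal L}_n(\theta)+\mathcal I_n(\theta)$ does not depend on $\theta$. Applying the lemma at $\theta$ and $\theta'$, for a sequence of values of $\epsilon$ tending to zero, proves (2).

Put $s=\sqrt{\mathcal I_n(\hat\theta_n)}$, $s_*=\sqrt{\mathcal I_n^*}$, and $r=\sqrt{(2d+\epsilon)\ln n}$. Taking $\theta=\hat\theta_n$ and $\theta'\in\Theta_n^*$ in (2) gives, for large $n$,
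$$(s-s_*-r)(s+s_*)\le2\epsilon\ln n.$$
If $s-s_*>r$, then $s+s_*>r$. In all cases, therefore, $s-s_*\le r+2\epsilon(\ln n)/r$. Letting $\epsilon\to0$ gives (3). The last assertion follows from (1) and (3). ∎

## Appendix B
## Proof of Theorem 2

We use the martingale strong law [24]: a square integrable martingale with predictable variation $V_n$ converges almost surely on $\{V_\infty<\infty\}$ and is $o(V_n)$ on $\{V_\infty=\infty\}$. Let $p_t'$ be predictable pmfs with $|\ln(p_t/p_t')|$ bounded by a constant. By (7), the conditional variance of $\ln(p_t(x_t)/p_t'(x_t))$ is at most $CD(p_t\|p_t')$. Hence, almost surely,
$$\sum_{t\le n}\ln\frac{p_t(x_t)}{p_t'(x_t)}=(1+o(1))\sum_{t\le n}D(p_t\|p_t')+O(1).\tag{9}$$

*Step 1: The penalty at $\theta_0$.* Let $\mathcal R_n(\theta)=\overline{\mathcal L}_n(\theta_0)-\overline{\mathcal L}_n(\theta)$. The product of the forecasts telescopes, so
$$Z_n:=\sum_{t\le n}\ln\frac{p_t(x_t)}{\bar p_t(x_t)}=-\ln\int e^{-\mathcal R_n(\theta)}\pi(d\theta).$$
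Fix $\delta>0$. On the ball $|\theta-\theta_0|\le n^{-1/2-\delta}$, (7) and (A2) give
$$\mathcal I_n(\theta)\le Cn^{-1-2\delta}\sum_{t\le n}K_t^2\to0.$$
By (2), $\mathcal R_n=o(\ln n)$ uniformly on this ball, whose prior mass is at least $n^{-d/2-d\delta-o(1)}$. Since $\delta$ is arbitrary, $Z_n\le(d/2+o(1))\ln n$.

Both $p_t$ and $\bar p_t$ are at least $e^{-B}$, so (9) applies and yields
$$Q_n(\theta_0)\le(d/2+o(1))\ln n,\qquad W_n:=Z_n-Q_n(\theta_0)=o(\ln n).\tag{10}$$

*Step 2: Centering at the forecast.* Let $h_t(\theta,a)=\ln(p_{\theta,t}(a)/\bar p_t(a))$. Since $\ln(p_t/p_{\theta,t})=\ln(p_t/\bar p_t)-h_t(\theta)$,
$$\mathcal I_n(\theta)=\mathcal R_n(\theta)+M_n[h(\theta)]-W_n.\tag{11}$$
Fix $\epsilon>0$, and take $\psi=\min\{\chi,\tau\}$ with $\tau=\epsilon\phi(\ln(1+\epsilon))$. At an entry with $p_t\le(1+\epsilon)\bar p_t$ we have $p_t\psi(h_t)\le(1+\epsilon)\bar p_t\chi(h_t)$. At any other entry, $p_t\psi(h_t)\le p_t\tau\le\epsilon p_t\phi(\ln(p_t/\bar p_t))$. By (7),
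$$\Psi_n(\theta)\le(1+\epsilon)Q_n(\theta)+\epsilon Q_n(\theta_0).$$
Lemma 1 and the arithmetic–geometric mean inequality give, for large $n$ and all $\theta$,
$$M_n[h(\theta)]\le\frac{\Psi_n(\theta)}{1+\epsilon}+\Big(\frac{(1+\epsilon)(2d+\epsilon)}4+\epsilon\Big)\ln n.$$
Insert these bounds in (11), use (10), and let $\epsilon\to0$ along a sequence. Uniformly in $\theta$,
$$\mathcal I_n(\theta)\le\mathcal R_n(\theta)+Q_n(\theta)+(d/2+o(1))\ln n.$$
By (4), $\mathcal R_n(\tilde\theta_n)+Q_n(\tilde\theta_n)\le Q_n(\theta_0)$. Now (10) gives $\mathcal I_n(\tilde\theta_n)\le(d+o(1))\ln n$, and the last assertion follows from (1). ∎

## Appendix C
## Proof of Theorem 3

Here and in Appendix D, $\beta_k=(k^{-1}\ln\ln(k+2))^{1/2}$, and implied constants may depend on the sample path. By the law of the iterated logarithm, a martingale with bounded increments is $O(k\beta_k)$ almost surely. Note also that $\sum_{i\le k}\beta_i=O(k\beta_k)$.

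*The model.* Let $f$ be a Lipschitz function with $f(z)=z$ for $|z|\le1$ and $f(z)=0$ for $|z|\ge2$. A covariate is a pair $y=(j,\mu)\in\{1,\dots,d\}\times[0,4]$, and
$$\gamma_\theta(y)=f(\theta_j-\mu).$$
Conditions (A1) and (A2) hold with constant $K_t$.

Time cycles through $2d$ streams $(s,j)$, where $s\in\{0,1\}$ and $1\le j\le d$. At its $k$th visit, stream $(s,j)$ uses the covariate $(j,3s+\mu_k)$, with $\mu_k$ computed from that stream's own symbols $x_1,\dots,x_{k-1}$ as follows. Put
$$\Lambda_k(v)=\prod_{i\le k}g(v-\mu_i)^{x_i}\big(1-g(v-\mu_i)\big)^{1-x_i},$$
and let $\mu_{k+1}$ solve
$$\int_0^1\big(g(v-\mu_{k+1})-\tfrac12\big)\Lambda_k(v)\,dv=0.\tag{12}$$
By monotonicity the solution is unique and lies in $[0,1]$. Induction gives $\int_0^1\Lambda_k=2^{-k}$ for every symbol sequence.

If $\theta_0$ lies in the cube $[3s,3s+1]^d$, stream $(s,j)$ has likelihood $\Lambda_k(\theta_{0,j}-3s)$, and stream $(1-s,j)$ consists of fair coin tosses. Therefore, when $\theta_0$ is uniform on either cube, all the symbols are independent fair coin tosses.

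*One stream.* Let a stream have likelihood $\Lambda_k(w)$, with $w\in(0,1)$. Put $S_k=\sum_{i\le k}(x_i-g(w-\mu_i))=O(k\beta_k)$ and $c=g'(1)/2$. For $v\in[0,1]$, Taylor's formula gives
$$S_k(v-w)-\frac k8(v-w)^2\le\ln\frac{\Lambda_k(v)}{\Lambda_k(w)}\le S_k(v-w)-ck(v-w)^2.$$
Let $F_k=\int_0^1\Lambda_k(v)/\Lambda_k(w)\,dv$. Integrate the lower bound on the side of $w$ where $S_k(v-w)\ge0$, and the upper bound over $\mathbb R$. For large $k$ this gives
$$c'k^{-1/2}\le F_k\le Ck^{-1/2}\exp\big(S_k^2/(4ck)\big),$$
with $c'>0$. Hence $\ln(2^k\Lambda_k(w))=-\ln F_k\sim\frac12\ln k$.

For $|v-w|\ge2|S_k|/(ck)$, the likelihood ratio is at most $e^{-ck(v-w)^2/2}$. The posterior mean of $|v-w|$ is therefore at most $2|S_k|/(ck)+O(1/k)/F_k=O(\beta_k)$. By (12), $|g(w-\mu_{k+1})-\frac12|$ is at most a quarter of this mean, so $\mu_k-w=O(\beta_k)$.

The relative entropy between Bernoulli$(g(z))$ and a fair coin, in either order, is comparable to $z^2$ on $[-1,1]$ and asymptotic to $z^2/8$ at zero. Applying (9) with the fair coin as $p_t'$, we conclude that, almost surely,
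$$\mu_k-w=O(\beta_k),\qquad\frac18\sum_{i\le k}(w-\mu_i)^2\sim\frac12\ln k.\tag{13}$$
With $w=\lim\mu_k$, this is a property of the symbol sequence alone. Averaging over $w$ shows that it also holds almost surely for fair coin tosses. It thus holds in all $2d$ streams, each with its own limit $w$.

*The information rate.* Let $\theta_0$ be interior to cube $s$. On that cube, $\mathcal I_n(\theta)\ge c''\lfloor n/(2d)\rfloor|\theta-\theta_0|^2$ for some $c''>0$.

Now let $\theta$ lie in the other cube. By (13), each stream $(s,j)$ contributes $(\frac12+o(1))\ln n$ to $\mathcal I_n(\theta)$, independently of $\theta$. The contribution of stream $(1-s,j)$ depends only on $v=\theta_j-3(1-s)$. At $v=w$ it is $(\frac12+o(1))\ln n$. For general $v$, (13) gives
$$\sum_{i\le k}(v-\mu_i)^2\ge\sum_{i\le k}(w-\mu_i)^2+\frac k2(v-w)^2-O(\ln\ln k).$$
A minimizing $v$ must therefore tend to $w$. The approximation $z^2/8$ then applies, and the minimum contribution is $(\frac12+o(1))\ln n$.

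The minimum of $\mathcal I_n$ over the wrong cube is thus $(d+o(1))\ln n$. This proves 1).

*Arbitrary estimators.* Draw $\theta_0$ uniformly from $\Theta$. The data are independent of which cube contains $\theta_0$, so $\theta_n'$ lies in the wrong cube with probability $1/2$ for each $n$. It does so infinitely often with probability at least $1/2$. Fubini's theorem and the minimum just computed give 2). ∎

## Appendix D
## Proof of Theorem 4

We find inputs at which exactly one other network agrees with the true one. Feedback then moves these inputs so that the rival network fits the past noise. Write $[\theta]$ for the set of weight vectors obtained from $\theta$ by permuting hidden units.

*Lemma 2:* There are an interior point $\theta_1\notin[\theta_0]$ of $\Theta$ and inputs $y^1,\dots,y^m$ such that

a) $\theta\in\Theta$ satisfies $\gamma_\theta(y^j)=\gamma_{\theta_0}(y^j)$ for all $j$ if and only if $\theta\in[\theta_0]\cup[\theta_1]$;

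b) the map $\theta\mapsto(\gamma_\theta(y^j))_{j\le m}$ has a Jacobian of rank $d$ at $\theta_0$ and at $\theta_1$;

c) $\nabla_y\gamma_{\theta_0}$ and $\nabla_y\gamma_{\theta_1}$ are linearly independent at each $y^j$.

*Proof:* Write $\theta_0=(v^i,w^i)_{i\le q}$. Since $N\ge3$, we can choose $w'$ arbitrarily near $w^1$ so that $E=\operatorname{span}(w^1,w')$ is a plane containing none of $w^2,\dots,w^q$. Form $\theta_1$ by replacing $(v^1,w^1)$ with $(\lambda v^1,w')$, where $\lambda>1$. Take $(\lambda,w')$ so near $(1,w^1)$ that $\theta_1$ is interior and no subfamily of $v^2,\dots,v^q$ sums to $-\lambda v^1$.

Put $a=e^{-y^Tw^1}$ and $b=e^{-y^Tw'}$. The two networks agree exactly on the connected hypersurface
$$H=\{y:b=\lambda a+\lambda-1\}=\{y(a)+z:a>0,\ z\in E^\perp\},$$
where $y(a)\in E$. On $H$, the functions $\ln a$ and $\ln b$ are linearly independent. Hence no nonzero linear form vanishes on $H$.

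*Claim.* Let $u_1,\dots,u_r\notin E$ be distinct up to sign, and let $\alpha_l\in\mathbb R$ and $\eta_l\in\mathbb R^N$. If
$$\sum_l\big[\alpha_l\,g(y^Tu_l)+(y^T\eta_l)\,g'(y^Tu_l)\big]$$
is affine in $t$ on every line $y=y(a)+tz$ with $z\in E^\perp$, then all $\alpha_l$ and $\eta_l$ vanish.

To prove the claim, discard the terms with $(\alpha_l,\eta_l)=0$ and suppose that some remain. Finitely many nonzero analytic functions have a common point where none vanishes. We can thus choose $(a,z)$ so that every $\omega_l=z^Tu_l$ is nonzero, and $y(a)+z$ is orthogonal neither to any $u_l\pm u_{l'}$ with $l\ne l'$ nor to any nonzero $\eta_l$. Put $\sigma_l=y(a)^Tu_l$, and continue the sum to complex $t$.

The poles of $g$ are simple and lie at the odd multiples of $\pi\mathrm i$. Take $l$ with $|\omega_l|$ largest, and let $t^*=(\pi\mathrm i-\sigma_l)/\omega_l$. Another term $l'$ can be singular at $t^*$ only if $(\omega_{l'},\sigma_{l'})=\pm(\omega_l,\sigma_l)$, which we have excluded. If $\eta_l\ne0$, the nonzero real affine function $y^T\eta_l$ of $t$ does not vanish at the nonreal point $t^*$, so term $l$ has a double pole there. If $\eta_l=0$, it has a simple pole. Either case contradicts the sum being affine, and the claim follows.

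*Rank on $H$.* Suppose that a directional derivative of $\gamma_\theta$ at $\theta_0$ vanishes on $H$:
$$\sum_i\big[\alpha_i\,g(y^Tw^i)+v^i(y^T\eta_i)\,g'(y^Tw^i)\big]=0.$$
The term $i=1$ is affine on the lines of the claim, so $\alpha_i=0$ and $\eta_i=0$ for $i\ge2$. Dividing what remains by $g'(y^Tw^1)$ gives
$$\alpha_1(1+1/a)+v^1y^T\eta_1=0.$$
At $y=y(a)$, the second term is a combination of $\ln a$ and $\ln b$. Its derivative in $a$ is rational with only simple poles, whereas that of $1/a$ has a double pole. Hence $\alpha_1=0$, and then $\eta_1=0$. The same argument applies at $\theta_1$, with $1/b$ in place of $1/a$.

*Agreement on $H$.* Suppose that $\gamma_\theta=\gamma_{\theta_0}$ on $H$. Units with input weights in $E$ are constant on the lines of the claim. Merge the other units of $\gamma_\theta-\gamma_{\theta_0}$ whose input weights agree up to sign, using $g(-s)=1-g(s)$. By the claim, all merged coefficients vanish, so these units sum to a constant.

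It follows that $\theta$ has a unit with input weight $\pm w^i$ for each $i\ge2$. It also has a unit with input weight in $E$, since $v^1/(1+a)$ is not constant. This accounts for all $q$ units. The first $q-1$ of them are therefore $\pm(v^i,w^i)$. Write the last as $(c,\alpha w^1+\alpha'w')$, and let $C$ be the sum of those $v^i$ that occur with the minus sign. Then
$$\frac c{1+F(a)}=C+\frac{v^1}{1+a},\qquad F(a)=a^\alpha b^{\alpha'}.$$
Thus $c\ne0$, and $F$ is a nonconstant Möbius function with $F(-1)=-1$. Comparing residues in $F'/F=\alpha/a+\alpha'\lambda/b$ shows that $F$ is one of $a$, $b$, $1/a$, $1/b$, $a/b$, $b/a$.

The last two equal $+1$ at $a=-1$, so they are excluded. The choices $1/a$ and $1/b$ force $C=-v^1$ and $C=-\lambda v^1$, which genericity and the choice of $\lambda$ exclude. The choices $a$ and $b$ force $C=0$, with $c=v^1$ and $c=\lambda v^1$ respectively. By genericity, $C=0$ means that no minus sign occurs. Hence $\theta\in[\theta_0]\cup[\theta_1]$.

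*Choice of inputs.* On $H$, the vector $\nabla_y(\gamma_{\theta_1}-\gamma_{\theta_0})$ is a nonzero normal. So c) holds at every noncritical point of $\gamma_{\theta_0}|_H$. This restriction is analytic and nonconstant, by the claim if $q\ge2$ and directly if $q=1$. Its noncritical points thus form a dense subset $H'$ of $H$.

Choose finitely many points of $H'$ to secure b). The points of $[\theta_0]\cup[\theta_1]$ are then isolated solutions of the equations in a). Remove isolating open neighborhoods of these points from $\Theta$. Each remaining $\theta$ disagrees with $\theta_0$ at some point of $H'$, and compactness supplies finitely many further inputs that secure a). ∎

*Step 1: The process.* Put $\pi_j=g(\gamma_{\theta_0}(y^j))$ and $s_j=\sqrt{\pi_j(1-\pi_j)}$. By c) and the implicit function theorem, there are smooth maps $y^j(\zeta)$, defined for $\zeta$ near $\theta_1$, with $y^j(\theta_1)=y^j$ and
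$$\gamma_{\theta_0}(y^j(\zeta))=\gamma_\zeta(y^j(\zeta))=\gamma_{\theta_0}(y^j).$$
Define $G(\theta,\zeta)\in\mathbb R^m$ by
$$G_j(\theta,\zeta)=s_j\big[\gamma_\theta(y^j(\zeta))-\gamma_{\theta_0}(y^j)\big].$$
Then $G(\theta_0,\zeta)=G(\zeta,\zeta)=0$. Let $J(\zeta)=\partial_\theta G(\zeta,\zeta)$, and let $A$ be the pseudoinverse of $J(\theta_1)$. By b), $J(\theta_1)A$ is an orthogonal projection of rank $d$.

Fix $c\in(0,2)$ with $c^2d/2>2d-\epsilon$, and set
$$I_*(\zeta)=\tfrac12c^2\|J(\zeta)A\|_F^2,\qquad M_*(\zeta)=c\operatorname{tr}(J(\zeta)A).$$
At $\theta_1$ these equal $c^2d/2$ and $cd$. On a small closed ball $V\subset\Theta$ centered at $\theta_1$ and disjoint from $[\theta_0]$, we therefore have
$$2d-\epsilon<I_*(\zeta)<M_*(\zeta).\tag{14}$$

By b), after shrinking $V$, there are open balls $U_0$ about $\theta_0$ and $U_1\supset V$ about $\theta_1$, and a constant $c_1>0$, such that
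$$|G(\theta,\zeta)-G(\theta',\zeta)|\ge c_1|\theta-\theta'|$$
whenever $\zeta\in V$ and $\theta,\theta'$ lie in the same ball. On the part of $\Theta$ outside the permuted copies of these balls, $|G(\cdot,\theta_1)|$ is bounded away from zero by a). Shrinking $V$ and $c_1$ again gives
$$|G(\theta,\zeta)|\ge c_1\operatorname{dist}(\theta,[\theta_0]\cup[\zeta]),\qquad\theta\in\Theta,\ \zeta\in V.\tag{15}$$

Observations come in rounds of length $m$. Round $k$ uses the inputs $y^1(\zeta_k),\dots,y^m(\zeta_k)$. Under $\theta_0$, the symbols $x_{k,j}$ are independent Bernoulli$(\pi_j)$ variables. The vectors
$$\xi_k=\big((x_{k,j}-\pi_j)/s_j\big)_{j\le m}$$
are thus bounded and i.i.d., with mean zero and identity covariance. Start from $\zeta_1=\theta_1$ and set
$$\zeta_{k+1}=\zeta_k+cA\xi_k/k$$
if this point lies in $V$. Otherwise reset $\zeta_{k+1}=\theta_1$.

The series $\sum\xi_k/k$ converges almost surely, so a sufficiently late reset is never followed by another. Hence $\zeta_k\to\zeta_\infty\in V$, and for large $k$,
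$$\zeta_\infty-\zeta_k=cAT_k,\qquad T_k=\sum_{l\ge k}\xi_l/l.$$
We take $n=m\nu$ below, since an incomplete round changes $\mathcal I_n$ and $\overline{\mathcal L}_n$ by $O(1)$ uniformly in $\theta$.

*Step 2: Limit laws.* Let $S_k=\sum_{l\le k}\xi_l=O(k\beta_k)$. Summation by parts gives $T_k=O(\beta_k)$. We claim that, almost surely,
$$\frac1{\ln\nu}\sum_{k\le\nu}T_k\xi_k^T\to I,\qquad\frac1{\ln\nu}\sum_{k\le\nu}T_kT_k^T\to I,\qquad\sum_{k\le\nu}\xi_{k,i}T_{k,j}T_{k,l}=O(1)\tag{16}$$
for all coordinates $i,j,l$.

The strong law gives $(\ln\nu)^{-1}\sum_{k\le\nu}\xi_k\xi_k^T/k\to I$. Next,
$$Y_\nu:=\sum_{k\le\nu}T_{k+1}\xi_k^T=\sum_{l\le\nu}\frac{\xi_lS_{l-1}^T}l+T_{\nu+1}S_\nu^T.$$
The sum on the right is a martingale whose increments have variance $O(1/l)$. Since $\sum_l1/(l\ln^2l)<\infty$, it is $o(\ln\nu)$ by Kronecker's lemma. The last term is $O(\ln\ln\nu)$. Thus $Y_\nu=o(\ln\nu)$, and $T_k=\xi_k/k+T_{k+1}$ gives the first limit. The second follows from the summation by parts identity
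$$\sum_{k\le\nu}T_kT_k^T=\sum_{k\le\nu}\frac{\xi_k\xi_k^T}k+Y_\nu+Y_\nu^T+\nu T_{\nu+1}T_{\nu+1}^T.$$

In the third sum, replacing $T_k$ by $T_{k+1}$ makes a summable error $O(\beta_k/k)$. The variables $X_k=\xi_{k,i}T_{k+1,j}T_{k+1,l}$ are orthogonal, with $EX_k^2=O(k^{-2})$. By the Rademacher–Menshov theorem [24], an orthogonal series with $\sum_k(\ln k)^2EX_k^2<\infty$ converges almost surely. This proves (16).

*Step 3: The rival beats the true weights.* Put $\Delta_k(\theta)=G(\theta,\zeta_k)$. By (5),
$$\overline{\mathcal L}_n(\theta)-\overline{\mathcal L}_n(\theta_0)=\sum_{k\le\nu}\xi_k^T\Delta_k(\theta)-\mathcal I_n(\theta).$$
The contribution of round $k$ to $\mathcal I_n(\theta)$ is comparable to $|\Delta_k(\theta)|^2$ and equals $\frac12|\Delta_k(\theta)|^2+O(|\Delta_k(\theta)|^3)$.

Differentiating $G(\zeta,\zeta)=0$ gives $\partial_\zeta G(\zeta,\zeta)=-J(\zeta)$. Taylor expansion in the second argument therefore yields
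$$\Delta_k(\zeta_\infty)=cJ(\zeta_\infty)AT_k+\mathcal Q(T_k)+O(\beta_k^3),$$
where the quadratic map $\mathcal Q$ does not depend on $k$. Since $\sum\beta_k^3<\infty$, (16) gives
$$\frac1{2\ln n}\sum_{k\le\nu}|\Delta_k(\zeta_\infty)|^2\to I_*(\zeta_\infty),\qquad\frac{\overline{\mathcal L}_n(\zeta_\infty)-\overline{\mathcal L}_n(\theta_0)}{\ln n}\to M_*(\zeta_\infty)-I_*(\zeta_\infty)>0.\tag{17}$$

*Step 4: Weights near $\theta_0$.* Put $\Gamma(\theta)=G(\theta,\zeta_\infty)$. This vanishes at $\theta'=\theta_0$ and at $\theta'=\zeta_\infty$. For either choice, boundedness of the mixed second derivatives of $G$ gives
$$\Delta_k(\theta)=\Delta_k(\theta')+\Gamma(\theta)+O\big(|\theta-\theta'|\,|\zeta_k-\zeta_\infty|\big).\tag{18}$$
On $U_0$ we have $\mathcal I_n(\theta)\ge c_2\nu|\theta-\theta_0|^2$ for some $c_2>0$. Since $\Delta_k(\theta_0)=0$, (18) gives
$$\sum_{k\le\nu}\xi_k^T\Delta_k(\theta)=S_\nu^T\Gamma(\theta)+O\Big(|\theta-\theta_0|\sum_{k\le\nu}\beta_k\Big)=O\big(\nu\beta_\nu|\theta-\theta_0|\big).$$
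Hence $\overline{\mathcal L}_n(\theta)-\overline{\mathcal L}_n(\theta_0)\le O(\ln\ln n)$ uniformly on $U_0$. By (17), every maximum PL sequence eventually avoids $U_0$ and its permuted copies.

*Step 5: The information rate.* Let $\theta_n\in\Theta$ stay a fixed distance from $[\theta_0]$. We claim that
$$\liminf_n\mathcal I_n(\theta_n)/\ln n\ge I_*(\zeta_\infty).\tag{19}$$
It suffices to consider a subsequence along which $\mathcal I_n(\theta_n)=O(\ln n)$. We have $|\Delta_k(\theta)-\Gamma(\theta)|\le C|\zeta_k-\zeta_\infty|$, and (16) gives $\sum_{k\le\nu}|\zeta_k-\zeta_\infty|^2=O(\ln\nu)$. Therefore $\nu|\Gamma(\theta_n)|^2=O(\ln\nu)$. By (15), after permuting units, $\theta_n\to\zeta_\infty$.

Apply (18) with $\theta'=\zeta_\infty$. The squared remainders sum to $o(\ln n)$. For the main terms, minimizing over the common shift $\Gamma(\theta_n)$ gives
$$\sum_{k\le\nu}|\Delta_k(\zeta_\infty)+\Gamma(\theta_n)|^2\ge\sum_{k\le\nu}|\Delta_k(\zeta_\infty)|^2-\frac1\nu\Big|\sum_{k\le\nu}\Delta_k(\zeta_\infty)\Big|^2,$$
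and the subtracted term is $O(\ln\ln n)$. By (17) and the triangle inequality,
$$\sum_{k\le\nu}|\Delta_k(\theta_n)|^2\ge\big(2I_*(\zeta_\infty)-o(1)\big)\ln n.$$
Since $\Delta_k(\theta_n)\to0$ as $k,n\to\infty$, this proves (19).

By (19) and the quadratic lower bound on $U_0$, we have $\Theta_n^*=[\theta_0]\cap\Theta$ for large $n$. Any point of $[\theta_0]$ outside $\Theta$ is at positive distance from $\Theta$. Thus (19) and (14) give $\kappa\ge I_*(\zeta_\infty)>2d-\epsilon$, which is 1). Step 4 and (19) give 2). ∎
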